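# Increasing Missingness Is Optimal: The Computational Limits of Model-Agnostic Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson extrapolation reduces the bias of imputed data by erasing further entries and combining the degraded copies with signed weights. It learns nothing about the covariates, so one may expect learned methods to do better. We prove that in the worst case they do not, unless NP = RP.

We consider sub-Gaussian binary covariates missing completely at random at rate $p$, and methods that replace each incomplete row by weighted complete rows with total negative weight at most $\nu$. For linear models whose loss has $s\ge2$ bounded derivatives, the smallest bias achievable in polynomial time is, up to constants,
$$p\Big(\frac{p}{p+\nu}\Big)^{s/2-1}.$$
Richardson extrapolation of coin-flip imputations attains it. In particular, no efficient imputer beats coin flips by more than a constant factor, and this already holds for the gradient of logistic or Poisson regression. When $\nu$ is small, a method with binary output can reduce the order of the bias only by overwriting observed entries. These barriers are computational: an exponential-time imputer has vanishing bias with $d^2$ rows in dimension $d$.

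## 1 Introduction

The usual response to missing data is to complete the table once and pass it to whatever analysis comes next [21]. Genans and Scornet [8] showed that a fixed imputation rule biases stochastic gradients at first order in the missing rate $p$. Their Richardson-SGD removes this term by adding missingness and extrapolating back to $p=0$. The price is a set of negative weights, which inflate the variance.

Their expansion leaves the main question open. Its leading coefficient depends on the imputer, and an imputer learned from data, such as MICE [24] or a generative model, might drive that coefficient to zero. Is it ever necessary to discard observed entries and use negative weights? If so, does Richardson extrapolation use them well?

**Framework.** We call a method model-agnostic if it processes the data without knowing the loss or the parameter at which it will be evaluated. Its output is a weighted complete table. It may use all rows, all labels and any polynomial-time learning algorithm. We ask for the best trade-off between its bias and its negative weight.

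**Corrections for a given model.** Unbiased corrections are known for least squares [17, 22], Ising models [9] and well-specified logistic regression [3]. Verchand and Montanari [25] analyze imputation for logistic regression with independent covariates. Kou, Wang and Meka [16] determine the sample complexity of learning margin halfspaces under erasures. Extrapolating from added noise goes back to SIMEX [4]. None of these works gives computational limits for model-agnostic methods.

**Related work: hardness of producing data.** The closest precedent is due to Ullman and Vadhan [23]. They use probabilistically checkable proofs (PCPs) to show that private synthetic data preserving simple statistics are hard to generate. We borrow their idea of letting statistics check a proof. Their hardness comes from privacy, whereas our algorithm may copy every entry it sees and may use signed weights. Gupta et al. [10] show that posterior sampling can be cryptographically hard, but controlling a bias is a much weaker task. Our use of quadratic test functions follows Korovkin's argument for positive linear operators [15].

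**Contributions.**

*An optimal trade-off.* We bound the bias of Richardson extrapolation uniformly in the dimension, for each smoothness and each budget of negative weight (Sections 3 and 4). Our main result is the matching lower bound for polynomial-time methods (Section 5.1).

*Necessity of added missingness.* With a small budget, every efficient binary method that keeps the observed entries has bias of order at least $p$ (Section 5.1).

*A limit on learned imputation.* The first-order gradient bias of [8] persists for every efficient imputer (Section 5.2). For bounded Lipschitz losses, exhaustive search removes the bias entirely (Section 5.3).

## 2 Setting

**Data and missingness.** Let $X\in\{\pm1\}^d$ and $Y\in\{0,1\}$. Fix a sufficiently large absolute constant $K$, and let $\mathcal P_d$ be the set of laws of $(X,Y)$ such that
$$\mathbb E\,e^{u^\top X}\le e^{K\|u\|^2}\qquad\text{for all }u\in\mathbb R^d .$$
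We draw $n$ independent rows from $P\in\mathcal P_d$. Each covariate is then hidden independently with a known rational probability $p\in(0,1/2]$. Labels are always observed.

**Schemes.** A *scheme with budget $\nu$* reads the whole incomplete table. For each row $i$, it returns records $\tilde X_{i\ell}\in\mathbb R^d$ and weights $\omega_{i\ell}$ with
$$\sum_\ell\omega_{i\ell}=1,\qquad \sum_\ell\max(-\omega_{i\ell},0)\le\nu .$$
The weighted value of a statistic bounded by one is thus at most $1+2\nu$, so $\nu$ controls variance inflation. A scheme is:

- *efficient* if $n$ is a polynomial in $d$ and it runs in randomized polynomial time;
- *faithful* if each record agrees with the observed entries of its row;
- *binary* if all records lie in $\{\pm1\}^d$;
- *admissible* if values other than $\pm1$ appear only in cells that were missing.

Faithful schemes and binary schemes are both admissible. An *imputer* is a faithful scheme with $\nu=0$. This covers single and multiple imputation with arbitrary real values.

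**Bias.** A scheme and a law $P$ define a signed measure $\mu$ by
$$\int f\,d\mu=\mathbb E\Big[\frac1n\sum_{i,\ell}\omega_{i\ell}f(\tilde X_{i\ell},Y_i)\Big].$$
We write $\mu=\mu^+-\mu^-$ according to the signs of the weights. For an integer $s\ge1$, let $\mathcal F_s$ contain the functions $f(u,y)$ whose derivatives in $u$ of orders $0,\dots,s$ are continuous and bounded by one. The worst-case bias of the scheme is
$$\mathcal B_s=\limsup_{d\to\infty}\ \sup_{P\in\mathcal P_d}\ \sup_{f\in\mathcal F_s,\ \|w\|\le1}\Big|\int f(w^\top x,y)\,d(\mu-P)\Big| .$$

Budgets range over $[0,\nu_0]$, where $\nu_0\ge1$ is arbitrary and fixed. Constants $c,C>0$ may depend on $s$, $K$, $\nu_0$ and the extrapolation order. They never depend on $d$, $p$, $\nu$ or the scheme.

## 3 Dimension-free structure of the missingness bias

Let $X^{(t)}$ be obtained by replacing each coordinate of $X$, independently with probability $t$, by a fair sign. Coin-flip imputation produces $X^{(p)}$. As in [8], expectations under this operation are polynomials in $t$. We need bounds on their derivatives that do not grow with $d$.

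For a function $H(u,y)$ with $u\in\mathbb R^2$, set
$$N_m(H)=\max_{|\iota|\le m}\ \sup_{u,y}\ e^{-2\|u\|}\,|\partial_u^\iota H(u,y)| .$$

**Proposition 1 (Smoothness in the missing rate).** *Let $P\in\mathcal P_d$ and $\|w\|,\|v\|\le1$, and put $\phi(t)=\mathbb E\,H\big((w^\top X^{(t)},v^\top X^{(t)}),Y\big)$. For every $k\ge1$,*
$$\sup_{0\le t\le1/2}|\phi^{(k)}(t)|\le C\,N_{2k}(H).$$

Each order in the missing rate therefore costs two derivatives of the loss. The proof is in Appendix A.

## 4 Richardson extrapolation under a weight budget

Fix $k\ge1$ and $t\ge2p$ with $kt\le1/2$. Set $t_0=p$ and $t_\ell=\ell t$ for $1\le\ell\le k$. For each row:

1. *Thin.* For each $\ell$, hide each observed entry with probability $(t_\ell-p)/(1-p)$.
2. *Impute.* Fill all hidden entries of each copy with fair signs.
3. *Weight.* Give copy $\ell$ the weight $\omega_\ell=\prod_{j\ne\ell}t_j/(t_j-t_\ell)$.

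This is the construction of [8] with coin-flip imputation and a particular choice of levels. It is binary and takes linear time. Define
$$r_1(p,\nu)=\sqrt p,\qquad r_s(p,\nu)=p\Big(\frac p{p+\nu}\Big)^{s/2-1}\quad(s\ge2).$$

**Theorem 2 (Upper bound).** *For every $s\ge1$ and $\nu\in[0,\nu_0]$, either coin-flip imputation or the scheme above, with suitable $k$ and $t$, has budget $\nu$ and satisfies $\mathcal B_s\le C\,r_s(p,\nu)$.*

The bound holds for every $n$ and $d$ (Appendix A). For example, when $s=4$, one step from level $p$ to level $t$ uses a budget of order $p/t$ and leaves a bias $O(pt)$.

## 5 Optimality of Richardson extrapolation

### 5.1 The matching lower bound

**Theorem 3 (Main theorem).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $s\ge1$, and consider any efficient scheme with budget $\nu\le\nu_0$.*

*(a) In all cases, $\mathcal B_s\ge c\,p^{s/2}$.*

*(b) If the scheme is admissible, then $\mathcal B_s\ge c\,r_s(p,\nu)$.*

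*(c) If the scheme is binary and faithful, and $\nu\le c$, then $\mathcal B_s\ge c\,p$.*

The proof is in Appendix B. The theorem has three consequences.

*(i) Richardson extrapolation is optimal.* By (b), it attains the best order among efficient admissible schemes at every budget. By (a), admissibility is unnecessary when $s\le2$ or when $\nu$ is of constant order.

*(ii) Negative weights are necessary.* An efficient admissible scheme can have bias $o(p)$ only if $\nu/p\to\infty$. For $s\ge3$, such a budget is also sufficient.

*(iii) Overwriting observed entries is necessary.* Take $s=4$, $\nu=\sqrt p$ and $p$ small. Richardson extrapolation has bias $O(p^{3/2})$. Every efficient binary scheme with this budget that keeps the observed entries has bias at least $cp$.

### 5.2 Generalized linear models

For imputers, the lower bound holds for individual standard losses. Consider the gradient
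$$g(w,b;x,y)=\big(\psi(w^\top x+b)-y\big)\,(x,1),$$
where $\psi(u)$ is $u$, $(1+e^{-u})^{-1}$ or $e^u$. These give linear, logistic and Poisson regression. Set
$$\mathcal G=\limsup_{d\to\infty}\ \sup_{P\in\mathcal P_d}\ \sup_{\|w\|\le1,\ |b|\le1}\Big\|\int g(w,b;\cdot)\,d(\mu-P)\Big\| .$$

**Theorem 4 (Gradient bias).** *In all three models, coin flips have $\mathcal G\le Cp$, and the scheme of Section 4 has $\mathcal G\le Cp\,t^k$.*

*If $\mathrm{NP}\ne\mathrm{RP}$, every efficient imputer has $\mathcal G\ge cp$ in logistic regression and in Poisson regression. Every efficient binary imputer has $\mathcal G\ge cp$ in linear regression.*

Taking $t=2p$ gives bias $O(p^{k+1})$, which no efficient imputer can match for small $p$. Linear regression is special because it involves only two moments. When these are known, real-valued Gaussian conditional imputation reproduces them.

### 5.3 The barrier is computational

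**Proposition 5 (Exhaustive imputation).** *With $n=d^2$ and no limit on running time, there is a binary imputer with $\mathcal B_s=0$ for all $s\ge1$.*

The incomplete table thus contains enough information to remove the bias without negative weights (Appendix A).

### 5.4 The hard distributions

Split $d=NL$ coordinates into $N$ blocks of odd length $L$. Let $S_v(x)$ be the sum of $x$ over block $v$, and let $S=(S_v)_{v\le N}$. We hide one bit of a proof in each block sum. When $L$ is a large multiple of $1/p$, the missing entries usually conceal that bit.

**Proposition 6 (Hard distributions).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. There are absolute constants $D,\kappa>0$ with the following property. For every $p$ and every efficient scheme, there exist:*

- *arbitrarily large $d=NL$, with $L$ odd and $9\le L\le D/p$;*
- *an integer matrix $A$ with $N$ columns, whose rows $a$ satisfy $1\le\|a\|_1\le D$;*
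- *a law $P\in\mathcal P_d$ under which $S(X)\in\{\pm1\}^N$ and $AS(X)=0$ almost surely;*

*such that $\mu^+(G)<1/4$, where*
$$G=\{x:\ z=\operatorname{sign}S(x)\text{ violates less than a fraction }\kappa\text{ of the equations }Az=0\}.$$

We take $\operatorname{sign}0=1$. Appendix B shows that a small bias would force $\mu^+(G)\ge1/4$. Appendices C and D prove the proposition.

**Scope of the theory.** The lower bounds are worst-case, their constants are small, and the hard laws have exact linear dependencies. Schemes receive only incomplete rows. For $s>2$ and small $\nu$, schemes that write non-binary values into observed cells are covered only by Theorem 3(a). Methods tailored to one fit, such as [3], are outside the framework.

## 6 Conclusion

Added missingness and negative weights do something that efficient imputation cannot. Among admissible polynomial-time schemes, Richardson extrapolation converts negative weight into bias reduction at the optimal rate, and learning the covariate distribution improves the worst case by at most a constant factor. It remains open to determine the trade-off for unbounded budgets, and to identify natural classes of covariates on which efficient imputation is consistent.

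## Appendix A. Proofs of the upper bounds

### A.1 Proof of Proposition 1

We pass from $X^{(t)}$ to $X^{(t+h)}$ by flipping each sign independently with probability $h/(2-2t)$. Put
$$c_j=X_j^{(t)}(w_j,v_j),\qquad U=\sum_jc_j,\qquad \Delta_jH=H(\cdot-2c_j)-H .$$
Then
$$\phi(t+h)=\mathbb E\Big[\prod_j\Big(I+\frac h{2-2t}\Delta_j\Big)H(U,Y)\Big].$$
Comparing coefficients of $h^k$ gives
$$\phi^{(k)}(t)=k!\,(2-2t)^{-k}\,\mathbb E\big[e_k(\Delta_1,\dots,\Delta_d)H(U,Y)\big],$$
where $e_k$ is the elementary symmetric polynomial.

The $\Delta_j$ commute. By Newton's identities, $e_k$ is a fixed linear combination of products $\Pi_{i_1}\cdots\Pi_{i_l}$ with $i_1+\dots+i_l=k$, where $\Pi_i=\sum_j\Delta_j^i$. Since $\sum_j\|c_j\|^2\le2$, Taylor's formula gives
$$N_m(\Pi_iH)\le CN_{m+i}(H)\quad(i\ge2),\qquad N_m(\Pi_1H)\le C(1+\|U\|)N_{m+2}(H).$$
For the second bound, note that the linear terms add up to $-2U^\top\nabla H$. Hence
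$$|e_k(\Delta)H(U,Y)|\le C(1+\|U\|)^ke^{2\|U\|}N_{2k}(H).$$
Given the flips, each coordinate of $U$ is the inner product of $X$ with a vector of norm at most one. The definition of $\mathcal P_d$ therefore bounds the expectation by $CN_{2k}(H)$. ∎

### A.2 Proof of Theorem 2 and of the upper bounds in Theorem 4

For $s=1$, use coin flips and the bound
$$\mathbb E\big(w^\top(X^{(p)}-X)\big)^2\le p^2\,\mathbb E(w^\top X)^2+2p\le Cp .$$

Let $s\ge2$ and $k=\lceil s/2\rceil$. We may assume $\nu\le1$. The weights of Section 4 satisfy $0<\omega_0\le2^k$ and $\sum_{\ell\ge1}|\omega_\ell|\le C_1p/t$, for some $C_1\ge2$. Choose $t=C_1p/\nu$. If $\nu=0$ or $kt>1/2$, then $\nu\le Cp$ and $r_s\ge cp$, so coin flips suffice by Proposition 1.

Otherwise, let $\phi(t')=\mathbb Ef(w^\top X^{(t')},Y)$ and $\mathcal E(f)=\sum_\ell\omega_\ell\phi(t_\ell)-\phi(0)$. The mean value theorem and the Lagrange remainder formula give, respectively,
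$$|\mathcal E(f)|\le\sum_\ell|\omega_\ell|\,t_\ell\,\sup|\phi'|\le Cp\,\|f\|_{C^2},$$
$$|\mathcal E(f)|\le p\,t^k\sup|\phi^{(k+1)}|\le Cp\,t^k\|f\|_{C^{2k+2}}. \tag{1}$$
Convolve $f\in\mathcal F_s$, at bandwidth $\sqrt t$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s$ vanish. The result $\bar f$ satisfies
$$\|f-\bar f\|_{C^2}\le Ct^{s/2-1},\qquad\|\bar f\|_{C^{2k+2}}\le Ct^{s/2-k-1}.$$
Applying the first bound to $f-\bar f$ and (1) to $\bar f$ yields $|\mathcal E(f)|\le Cp\,t^{s/2-1}\le Cr_s(p,\nu)$.

For Theorem 4, the component of $g$ along a unit vector $(v,v_0)$ corresponds to $H(u,y)=(\psi(u_1+b)-y)(u_2+v_0)$. Each $N_m(H)$ is bounded. Proposition 1 and the first inequality in (1) give both upper bounds. ∎

### A.3 Proof of Proposition 5

Let $M_j$ indicate that coordinate $j$ is missing. We use a product correction as in [9, 3]. For $\xi=(\xi_0,\dots,\xi_d)$, the observable quantity
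$$e^{i\xi_0Y}\prod_{j=1}^d\Big(1+\frac{1-M_j}{1-p}\,(e^{i\xi_jX_j}-1)\Big)$$
is unbiased for the characteristic function of $(Y,X)$. Its second absolute moment is at most $\prod_j(1+\xi_j^2)\le e^{\|\xi\|^2}$.

Take a $1/d$-net of the ball $\|\xi\|^2\le\frac12\log d$, with $e^{O(d\log d)}$ points. Median-of-means estimates the characteristic function on the whole net, with probability $1-o(1)$, to within
$$O\big(d^{1/4}\sqrt{d\log d/n}\,\big)=o(1).$$
Return the binary completion whose empirical characteristic function is closest to these estimates in maximum norm. By Hoeffding's inequality, the true table is within $o(1)$ with probability $1-o(1)$. So is the returned table.

All these characteristic functions are $\sqrt{d+1}$-Lipschitz. Hence those of $\mu$ and $P$ differ by $o(1)$ on the whole ball, uniformly in $P$.

For any sequence $(P_d,w_d)$, the laws of $(w_d^\top X,Y)$ are tight. Along any subsequence on which they converge, Lévy's continuity theorem gives the same limit under $\mu$. The bounded Lipschitz distance therefore tends to zero. Thus $\mathcal B_s\le\mathcal B_1=0$. ∎

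## Appendix B. Proofs of the lower bounds

Fix an instance from Proposition 6. Let $B$ be the bias on this instance, that is, the innermost supremum in the definition of $\mathcal B_s$ or $\mathcal G$. Each $S_v(x)$ and each $a^\top S(x)/D$ has the form $\sqrt L\,w^\top x$ with $\|w\|\le1$.

### B.1 Proof of Theorem 3(a)

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$. For a row $a$ with support $I$, define
$$T_a(x)=\sum_{z\in\{\pm1\}^I:\ a^\top z=0}\ \prod_{v\in I}\chi(S_v(x)-z_v).$$
At most one term is nonzero, so $0\le T_a\le1$. Moreover $T_a(x)=0$ if $\operatorname{sign}S(x)$ violates $a$, while $T_a(X)=1$ almost surely.

Choose $m$ with $(1+\nu_0)(1-\kappa)^m\le1/4$. Let $T$ be the $m$-th power of the average of the $T_a$. Then $\int T\,dP=1$, whereas
$$\int T\,d\mu\le\int T\,d\mu^+\le\mu^+(G)+(1+\nu_0)(1-\kappa)^m\le\tfrac12 .$$

The function $T$ is an average of terms $\Phi(S_J)$ with $|J|\le mD$. Here $\Phi$ belongs to a fixed finite list of smooth compactly supported functions. For each frequency $\xi$, we have $\xi^\top S_J(x)=\sqrt L\,\|\xi\|\,w^\top x$ for a unit vector $w$. Applying the definition of $B$ to sines and cosines, Fourier inversion gives
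$$\Big|\int\Phi(S_J)\,d(\mu-P)\Big|\le CB\int|\hat\Phi(\xi)|\,(1+\sqrt L\|\xi\|)^s\,d\xi\le CBp^{-s/2}.$$
Hence $1/2\le CBp^{-s/2}$. ∎

### B.2 A rounding lemma

Write $e(u)=\min\{1,\,||u|-1|\}$.

**Lemma B.1.** *Let $h$ be even and nondecreasing on $[0,\infty)$, with $h(0)=0$ and $u/C_h\le h'(u)\le C_hu$ on $[0,2]$. There is $\varepsilon\in(0,1)$, depending only on $C_h$, such that an admissible scheme with $\nu\le1$ cannot satisfy*
$$\int e(x_j)^2d\mu^+\le\varepsilon p,\qquad\int h(S_v)\,d\mu^+\le h(1)+\varepsilon,\qquad\int h(a^\top S/D)\,d\mu^+\le\varepsilon \tag{2}$$
*simultaneously for all coordinates $j$, blocks $v$ and rows $a$.*

*Proof.* Suppose (2) holds. The mass of $\mu^+$ lies in $[1,2]$. Normalize it to a probability, which preserves (2), and put $\theta=\varepsilon^{1/4}$.

By admissibility, $e(x_j)\ne0$ has probability at most $2p$. Cauchy–Schwarz gives $\mathbb E\,e(x_j)\le p\sqrt{2\varepsilon}$. The sum of $e(x_j)$ over a block therefore has mean at most $D\sqrt{2\varepsilon}$, and it exceeds $\theta$ with probability $O(\theta)$. Since $L$ is odd, $S_v$ is within $\theta$ of an odd integer with probability $1-O(\theta)$. Consequently,
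$$h(1)+\varepsilon\ge(1-O(\theta))\,h(1-\theta)+\big(h(2)-h(1)\big)\,\mathbb P(|S_v|\ge2).$$
Thus $\mathbb P(|S_v|\ge2)=O(\theta)$. It follows that $|S_v-\operatorname{sign}S_v|\le\theta$ with probability $1-O(\theta)$.

The last condition in (2) gives $\mathbb P(|a^\top S|\ge1/2)=O(\varepsilon)$. If $D\theta<1/2$, the integer $a^\top\operatorname{sign}S$ is therefore zero with probability $1-O(\theta)$. Markov's inequality yields $\mu^+(G)\ge1-O(\theta)/\kappa$. For small $\varepsilon$, this contradicts Proposition 6. ∎

### B.3 Proof of Theorem 3(b) and (c)

For $0<\tau\le1$, the function
$$h_\tau(u)=(1-e^{-\tau u^2})/\tau$$
satisfies the hypotheses of Lemma B.1 with $C_h=e^4$. Fix the corresponding $\varepsilon$. We have $0\le h_\tau(u)\le\min(u^2,1/\tau)$. For $\tau\ge p$, we also have
$$\|h_\tau(\sqrt L\,\cdot)\|_{C^s}\le C\tau^{-1}(\tau/p)^{s/2}. \tag{3}$$
Under $P$, we have $h_\tau(S_v)=h_\tau(1)$ and $h_\tau(a^\top S/D)=0$.

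**Part (b).** Set $\tau=4(p+\nu)/\varepsilon$. If $s=1$ or $\tau>1$, then $r_s\le Cp^{s/2}$ and part (a) applies. Otherwise $\nu\le\varepsilon/4$, and the right side of (3) is at most $C/r_s$.

Write $\mu^+=P+(\mu-P)+\mu^-$. The last two integrals in (2) exceed their values under $P$ by at most
$$CB/r_s+\nu/\tau\le CB/r_s+\varepsilon/4 .$$
For the first integral, use $h_*(u)=1-e^{-(u^2-1)^2}$. It has bounded derivatives, vanishes at $\pm1$, and satisfies $e(u)^2/2\le h_*(u)\le1$. Admissibility gives $\int h_*(x_j)\,d\mu^-\le\nu p$. Hence
$$\int e(x_j)^2\,d\mu^+\le CB+2\nu p\le CB+\varepsilon p/2 .$$
Since $r_s\le p$, all of (2) would hold if $B\le cr_s$ for a small enough $c$. Lemma B.1 rules this out.

**Part (c).** Take $\tau=p$. The first integral in (2) is zero. Let $m_v\sim\mathrm{Bin}(L,p)$ count the missing entries of block $v$ in a row, so that $\mathbb Em_v^2\le D+D^2$. Every record for that row satisfies $|S_v(\tilde X)-S_v(X)|\le2m_v$.

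Since $h_\tau(u)\le u^2$, the measure $\mu^-$ contributes at most $C\nu$ to each of the last two integrals. By (3), $\mu-P$ contributes at most $CB/p$. Lemma B.1 forces $C\nu+CB/p>\varepsilon$, which proves the claim. ∎

### B.4 Proof of the lower bounds in Theorem 4

Here $\mu=\mu^+$. The intercept coordinate of the gradient gives
$$\Big|\int\psi(w^\top x+b)\,d(\mu-P)\Big|\le B\qquad(\|w\|\le1,\ |b|\le1).$$
We construct two functions $h_0,h_*$ in the span of the constants and the functions $\psi(\rho u+b)$ with $|\rho|,|b|\le1$.

For Poisson regression, take
$$h_0(u)=\cosh u-1,\qquad h_*(u)=\big(\cosh(u/2)-\cosh(1/2)\big)^2 .$$
For logistic regression, let $k_b(u)=\psi(u+b)-\psi(u-b)=\sinh b/(\cosh u+\cosh b)$, and take
$$h_0=k_1(0)-k_1,\qquad h_*(u)=\frac{(\cosh u-\cosh1)^2}{(\cosh u+\cosh1)(\cosh u+\cosh\frac12)} .$$
By partial fractions, this $h_*$ is a combination of $1$, $k_1$ and $k_{1/2}$.

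In both cases $h_*(\pm1)=0$ and $h_*(u)\ge c\,e(u)^2$. Hence $\int e(x_j)^2d\mu\le CB$. The function $h(u)=Lh_0(u/\sqrt L)$ satisfies the hypotheses of Lemma B.1 with an absolute $C_h$. Its integrals in (2) differ from their values under $P$ by at most $CLB\le CB/p$. The lemma gives $B\ge cp$.

For linear regression with binary records, $e(x_j)=0$. Use $h_0(u)=u^2$ together with the identity
$$(w,0)^\top\big(g(w,0;x,y)-g(0,0;x,y)\big)=(w^\top x)^2,$$
and conclude in the same way. ∎

## Appendix C. Proof of Proposition 6

We use the following form of the PCP theorem, proved in Appendix D.

**Lemma C.1.** *There are constants $D,\kappa>0$, a rational $\eta\in(0,1)$, and a polynomial-time map from 3CNF formulas $\Psi$ to integer matrices $A$. The matrix has $N\ge|\Psi|$ columns, its rows satisfy $1\le\|a\|_1\le D$, and the following hold.*

1. *If $\Psi$ is unsatisfiable, every $z\in\{\pm1\}^N$ violates at least a fraction $\kappa$ of $Az=0$.*
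2. *If $\Psi$ is satisfiable, there is a random $Z\in\{\pm1\}^N$ with $AZ=0$ and $\mathbb Ee^{u^\top Z}\le e^{D\|u\|^2}$ for all $u$.*
3. *In the latter case, let $F$ contain each index independently with probability $\eta$. A polynomial-time algorithm, given only $\Psi$, samples $(F,Z_F)$ up to total variation $|\Psi|^{-\omega(1)}$.*

Let $L$ be the least odd integer that is at least $9/(\eta^2p)$. Enlarge $D$ so that $L\le D/p$. For satisfiable $\Psi$, define $P$ as follows. Draw $Z$. Then draw the blocks independently, with block $v$ uniform among sign vectors of sum $Z_v$. Let $Y$ be an independent fair bit.

**Step 1: The law is sub-Gaussian.** To generate block $v$, order its positions at random and put $Z_v$ in the first. Fill the remaining consecutive pairs with $(\epsilon,-\epsilon)$, using independent fair signs $\epsilon$. Given the orderings, the first positions contribute a factor at most $e^{D\|u\|^2}$ to $\mathbb Ee^{u^\top X}$. The pairs contribute $\prod\cosh(u_i-u_j)\le e^{\|u\|^2}$. So $P\in\mathcal P_d$ when $K\ge D+1$.

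**Step 2: An incomplete block usually hides its sum.** Let $Q_\pm$ be the law of an incomplete block with sum $\pm1$, mask included. Let $b_m$ be the mass function of a sum of $m$ fair signs. Given an erased set of size $m$, the total variation distance between the two laws is
$$\frac1{2b_L(1)}\sum_jb_{L-m}(j)\,|b_m(1-j)-b_m(-1-j)|\le\frac{\max b_{L-m}\,\max b_m}{b_L(1)},$$
by unimodality of $b_m$. We have $\max b_m\le(m+1)^{-1/2}$ and $b_L(1)\ge1/(2\sqrt L)$. The square of the distance is therefore at most
$$\frac4{m+1}+\frac4{L-m+1}.$$
Averaging over $m\sim\mathrm{Bin}(L,p)$ gives $\mathrm{TV}(Q_+,Q_-)\le\sqrt{8/(pL)}\le\eta$. Hence
$$Q_\pm=(1-\eta)Q_0+\eta Q'_\pm$$
for fixed finite laws $Q_0,Q'_\pm$ with rational probabilities.

An incomplete row can now be generated from $(F,Z_F)$. Use $Q'_{Z_v}$ for $v\in F$ and $Q_0$ for the other blocks. By Lemma C.1, polynomially many independent incomplete rows can be simulated from $\Psi$ alone, with total variation error $o(1)$.

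**Step 3: The reduction.** Given $\Psi$, simulate the table and run the scheme. Accept if some output record lies in $G$. If $\Psi$ is unsatisfiable, then $G$ is empty and we never accept. If $\Psi$ is satisfiable, we accept with probability at least $\mu^+(G)/(1+\nu)-o(1)$.

If $\mu^+(G)\ge1/4$ held for all but finitely many satisfiable formulas, repetition would put 3SAT in RP. So it fails for infinitely many formulas, and hence for arbitrarily large $d$. ∎

## Appendix D. Proofs that tolerate random leakage

Lemma C.1 is a zero-knowledge PCP [14, 11] for the random probing model of [12]. Related private PCPs are studied in [2]. We use the lemma as a tool and include a full proof of the form we need. The method of hiding a bit in a cohomology class comes from quantum codes, as in [6]. Notation in this appendix is local.

### D.1 An expanding complex

Cochains take values in $\mathbb F_2$. The operator $\delta$ sums a cochain over the boundary of each cell. A *cocycle* satisfies $\delta a=0$, and a *coboundary* has the form $\delta r$. We write $|a|$ for the fraction of cells on which $a\ne0$, and measure distances by this weight.

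**Lemma D.1.** *For every large integer $\lambda$, one can construct in time $e^{O(\lambda)}$ a connected pure two-dimensional simplicial complex $\mathcal K$ of bounded degree, and a 1-cocycle $\zeta$ that is not a coboundary, such that:*

- *(K1) Every 0-cochain $r$ is within $C|\delta r|$ of a constant. Every 1-cochain $a$ is within $C|\delta a|$ of a cocycle.*
- *(K2) Every 1-cocycle of weight less than $1/C$ is a coboundary.*
- *(K3) The sum of $\zeta$ along any closed walk of length at most $\lambda$ is zero.*

*Proof.* Fix a large power $q$ of two. The Cartwright–Steger group $\Gamma$ acts simply transitively on the vertices of the contractible three-dimensional building of $\mathrm{PGL}_4(\mathbb F_q((1/t)))$. It embeds in $\mathrm{GL}_{16}(\mathbb F_q[t])$ [19, Propositions 4.8 and 4.9]. Let $\Gamma_m$ be the kernel of reduction modulo $t^m$.

An element that moves the base vertex a distance $j$ is a product of $j$ matrices from a fixed finite set. Its entries therefore have degree $O(j)$. By normality, each nontrivial element of $\Gamma_m$ moves every vertex by at least $m/C$. Choose $m=O(\lambda)$ so that this exceeds $\lambda$.

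The quotient of the building by $\Gamma_m$ is the clique complex of a Cayley graph with at most $q^{256m}$ vertices. It can be enumerated in time $e^{O(\lambda)}$, and it has the same links as the building. Let $\mathcal K$ be its 2-skeleton.

We apply [5, Theorem 1.10]. It concerns a three-dimensional complex of bounded degree whose proper links are $\beta$-coboundary expanders. If the complex and its proper links are $\alpha(\beta)$-skeleton expanders, then its 2-skeleton is a cosystolic expander, with constants depending only on $\beta$ and the degree. For a connected complex, this conclusion is (K1) and (K2), because bounded degree makes the weights of [5] comparable to ours.

Here the proper links are spherical buildings, whose coboundary expansion is bounded below independently of $q$ [18]. The links of edges are complete bipartite graphs or incidence graphs of projective planes, with second normalized eigenvalue at most $q^{-1/2}$. By the trickling-down theorem [20], the vertex links and the complex have second eigenvalue $O(q^{-1/2})$. This gives the required skeleton expansion for large $q$.

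To obtain $\zeta$, we argue as in [13]. The infinite group $\Gamma_m$ is filtered by the subgroups $\Gamma_j$, $j\ge m$. Their intersection is trivial, and their successive quotients are elementary abelian 2-groups. Hence $\pi_1(\mathcal K)=\Gamma_m$ surjects onto $\mathbb F_2$, and $H^1(\mathcal K;\mathbb F_2)\ne0$. Linear algebra finds $\zeta$. A closed walk of length at most $\lambda$ lifts to a closed walk in the building, which proves (K3). ∎

### D.2 The product complex

We work on the 2-skeleton of $\mathcal K\times\mathcal K$. Its edges are horizontal, $e\times y$, or vertical, $x\times f$. Its 2-cells are horizontal triangles, vertical triangles and squares $e\times f$. The numbers of cells of all these types are comparable.

Order the vertices of $\mathcal K$ and orient all edges accordingly, from $e^-$ to $e^+$. The boundary of each 2-cell consists of two directed paths with the same endpoints. For 1-cochains $\alpha,\beta$, define $\alpha\cup\beta$ on a cell as the sum of $\alpha(e)\beta(e')$ over its boundary paths $(e,e')$ of length two. For a 0-cochain $r$, set
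$$(r\cup\beta)(e)=r(e^-)\beta(e),\qquad(\alpha\cup r)(e)=\alpha(e)r(e^+).$$
For cocycles $\alpha,\beta$ and 0-cochains $r,r'$, direct expansion gives
$$\delta(r\cup\beta)=\delta r\cup\beta,\qquad\delta(\alpha\cup r)=\alpha\cup\delta r,\qquad\delta(rr')=r\cup\delta r'+\delta r\cup r'. \tag{4}$$

For cocycles $a,b$ on $\mathcal K$, let $[a,b]$ be the cocycle equal to $a(e)$ on $e\times y$ and to $b(f)$ on $x\times f$. Fix a closed walk $\sigma$ with $\zeta(\sigma)=1$. The *period* $\pi(\alpha)\in\mathbb F_2^2$ of a cocycle is the pair of its sums along a fixed horizontal and a fixed vertical copy of $\sigma$. Thus $\pi([a,b]+\delta r)=(a(\sigma),b(\sigma))$.

**Lemma D.2.**

*(i) Every 1-cochain $\alpha$ is within $C|\delta\alpha|$ of a cocycle of the form $[a,b]+\delta r$.*

*(ii) If $\alpha,\beta$ are cocycles and $|\alpha\cup\beta+\delta\gamma|<1/C$ for some $\gamma$, then $\det(\pi(\alpha),\pi(\beta))=0$.*

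*Proof.* Write $\alpha_y=\alpha(\cdot\times y)$ and $\alpha^f=\alpha(\cdot\times f)$. For an edge $f=yy'$,
$$(\delta\alpha)(\cdot\times f)=\alpha_y+\alpha_{y'}+\delta\alpha^f. \tag{5}$$

(i) Let $\varepsilon=|\delta\alpha|$, which we may assume small. By (K1), there are cocycles $h_y$ at average distance $O(\varepsilon)$ from the $\alpha_y$. By (5), the cocycle $h_y+h_{y'}+\delta\alpha^f$ has average weight $O(\varepsilon)$. By (K2), $h_y$ and $h_{y'}$ have the same cohomology class for all but a fraction $O(\varepsilon)$ of edges $yy'$.

Partition the vertices $y$ according to this class. Apply (K1) to the indicator of each part containing at most half the vertices, and sum. This shows that one class, represented by some $a$, covers all but a fraction $O(\varepsilon)$ of the vertices. On those vertices write $h_y=a+\delta r(\cdot,y)$, and set $r(\cdot,y)=0$ elsewhere.

The cochain $\bar\alpha=\alpha+[a,0]+\delta r$ has horizontal weight $O(\varepsilon)$, and $\delta\bar\alpha=\delta\alpha$. By (5) and (K1), the $\bar\alpha^f$ are at average distance $O(\varepsilon)$ from constants $b_0(f)$. The vertical triangles then give $|\delta b_0|=O(\varepsilon)$. Correct $b_0$ to a cocycle $b$ using (K1).

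(ii) By (i) and (4), after changing $\gamma$ we may assume $\alpha=[a,a']$ and $\beta=[b,b']$. Let $\varepsilon=|\alpha\cup\beta+\delta\gamma|$. On horizontal triangles, $\alpha\cup\beta$ does not depend on $y$. Choose $y_0$ with the fewest violated horizontal triangles. Then $\delta(\gamma_y+\gamma_{y_0})$ has average weight $O(\varepsilon)$. By (K1), there are cocycles $h_y$ at average distance $O(\varepsilon)$ from $\gamma_y+\gamma_{y_0}$.

On the square $e\times f$, the product $\alpha\cup\beta$ equals $a(e)b'(f)+b(e)a'(f)$. By (5), the cocycle
$$h_y+h_{y'}+\delta\gamma^f+b'(f)\,a+a'(f)\,b$$
has average weight $O(\varepsilon)$. By (K2), it is a coboundary for all but a fraction $O(\varepsilon)$ of edges $f=yy'$.

Sum it along $\sigma$, and put $g(y)=h_y(\sigma)$. The cocycle $\delta g+a(\sigma)b'+b(\sigma)a'$ then has weight $O(\varepsilon)$. For small $\varepsilon$, it too is a coboundary. Summing along $\sigma$ again gives $a(\sigma)b'(\sigma)+b(\sigma)a'(\sigma)=0$. ∎

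### D.3 Reducing leakage

A *bounded system* is a collection of constraints on bits. Each constraint involves between one and $O(1)$ variables and is satisfiable on its own. Each variable occurs in between one and $O(1)$ constraints. The *gap* of the system is the least fraction of constraints that an assignment violates.

A random set $F$ is *$\eta$-sparse* if $\mathbb P(I\subseteq F)\le\eta^{|I|}$ for all $I$. An *encoding* of a bounded system $\Psi$, with leakage $\rho$, consists of:

- a bounded system $\Psi'$ with $\operatorname{gap}\Psi'\ge(\operatorname{gap}\Psi)/C$;
- a random map from solutions $z$ of $\Psi$ to solutions $Z'$ of $\Psi'$;
- for each set $F$ of variables of $\Psi'$, a set $\Lambda(F)$ of variables of $\Psi$, and a way to sample $Z'_F$ from $z_{\Lambda(F)}$ alone.

We require $\Lambda(F)$ to be $\rho(\eta)$-sparse whenever $F$ is $\eta$-sparse. Encodings compose. Constants below depend only on the bounds of the input system.

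We bound leakage as follows. Suppose $u\in\Lambda(F)$ requires $F$ to contain one of $J$ sets of size $\ell$, all lying in a region attached to $u$. Suppose each region meets $O(1)$ others. Any set $I$ of variables contains $|I|/C$ variables with disjoint regions. A union bound then gives
$$\rho(\eta)=(J\eta^\ell)^{1/C}. \tag{6}$$
In particular, a *local replacement* of variables and constraints by gadgets of constant size has leakage $(C\eta)^{1/C}$. For such a replacement, $\Lambda(F)$ consists of the old variables on which the bits in $F$ depend.

**Lemma D.3.** *Every bounded system $\Psi$ has an encoding with leakage $(C\eta)^{\lambda/C}$. The new system, the map $\Lambda$ and the sampler are computable in time $\mathrm{poly}(|\Psi|,e^\lambda)$.*

*Proof.* **Normal form.** For each constraint, introduce a bit $y_\tau$ for each of its satisfying patterns $\tau$. Require $\sum_\tau y_\tau=1$ in $\mathbb F_2$. For every $\tau$ and every variable $u$ of the constraint, require "$y_\tau=0$ or $z_u=\tau_u$". After this local replacement, every constraint has the form
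$$\ell(z)=0\quad\text{or}\quad\ell'(z)=0,$$
for affine forms $\ell,\ell'$ over $\mathbb F_2$, possibly equal.

**The new system.** Put $\zeta_1=[\zeta,0]$ and $\zeta_2=[0,\zeta]$. For each variable $u$, introduce two 1-cochains $\alpha_u,\beta_u$. For $\ell(z)=\sum_{u\in I}z_u+\ell_0$, write
$$\ell(\alpha)=\sum_{u\in I}\alpha_u+\ell_0\zeta_1,\qquad\ell(\beta)=\sum_{u\in I}\beta_u+\ell_0\zeta_2 .$$
Form one *pair* $(\ell(\alpha),\ell'(\beta))$ for each constraint. Form three more for each variable:
$$(\alpha_u,\ \alpha_u+\zeta_1),\qquad(\beta_u,\ \beta_u+\zeta_2),\qquad(\alpha_u+\beta_u,\ \alpha_u+\beta_u+\zeta_1+\zeta_2).$$
For each pair $c=(\theta_c,\theta'_c)$, introduce a 1-cochain $\gamma_c$. The variables of $\Psi'$ are the edge values of all these cochains. Its constraints, imposed cell by cell, are
$$\delta\alpha_u=0,\qquad\delta\beta_u=0,\qquad\delta\gamma_c=\theta_c\cup\theta'_c .$$
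This is a bounded system.

**Completeness.** Given a solution $z$, take independent uniform 0-cochains $r_u,r'_u,t_c$, and set
$$\alpha_u=z_u\zeta_1+\delta r_u,\qquad\beta_u=z_u\zeta_2+\delta r'_u .$$
In each pair, one member equals $\delta r$, where $r$ is the corresponding sum of the $r_u$ and $r'_u$. If it is the first member, set $\gamma_c=r\cup\theta'_c+\delta t_c$. Otherwise set $\gamma_c=\theta_c\cup r+\delta t_c$. By (4), all constraints hold.

**Soundness.** Suppose an assignment violates a fraction $\varepsilon$ of $\Psi'$. Correct all $\alpha_u,\beta_u$ to cocycles by Lemma D.2(i). The violated fraction remains $O(\varepsilon)$. By Markov's inequality and Lemma D.2(ii), the periods have zero determinant in all but a fraction $O(\varepsilon)$ of the pairs.

Let $z_u$ be the first coordinate of $\pi(\alpha_u)$. If the three pairs of $u$ have zero determinant, then $\pi(\alpha_u)=(z_u,0)$ and $\pi(\beta_u)=(0,z_u)$. When this holds for all variables of a constraint, the determinant of its pair is $\ell(z)\ell'(z)$. Hence $z$ violates a fraction $O(\varepsilon)$ of the constraints.

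**Simulation.** Fix a set $F$ of revealed variables. Let $F_c$ be the set of edges on which $\gamma_c$ is revealed. Let $F_u$ be the set of edges on which $\alpha_u$, $\beta_u$, or some $\gamma_c$ with $c$ involving $u$, is revealed. Put $u\in\Lambda(F)$ if $F_u$ contains a simple path with $\lambda$ edges.

There are $e^{O(\lambda)}$ choices of such a path together with a revealed cochain on each of its edges. They can be enumerated, and (6) gives the stated leakage.

If $u\notin\Lambda(F)$, every simple cycle of $F_u$ has length at most $\lambda$. By (K3), $\zeta_1$ and $\zeta_2$ restrict to coboundaries on $F_u$. The law of $(\alpha_u,\beta_u)$ on $F_u$ therefore does not depend on $z_u$. The sampler uses $z_u=0$ for these variables and the true value for the others.

If all variables of a pair $c$ lie in $\Lambda(F)$, the sampler generates $\gamma_c$ as in the completeness step. Otherwise $F_c\subseteq F_u$ for some $u\notin\Lambda(F)$. On $F_c$ we can then write $\theta_c=\delta g$ and $\theta'_c=\delta g'$, where $g,g'$ are computed from these restrictions. Modulo coboundaries on $F_c$, the last identity in (4) gives, in the two cases of the completeness step,
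$$r\cup\theta'_c\equiv\delta r\cup g'=\delta g\cup g'\equiv g\cup\delta g',\qquad\qquad\theta_c\cup r\equiv g\cup\delta r=g\cup\delta g' .$$
In both cases, the independent term $\delta t_c$ makes $\gamma_c|_{F_c}$ conditionally uniform on the coset of $g\cup\delta g'$. This coset depends only on the restrictions of the $(\alpha_u,\beta_u)$ to the sets $F_u$. Sampling uniformly from it, independently for each pair, gives the correct joint law. ∎

### D.4 Proof of Lemma C.1

The PCP theorem with bounded occurrences [1, 7] maps $\Psi$ in polynomial time to a bounded system $\Psi_0$. It is satisfiable if $\Psi$ is, and otherwise has gap at least an absolute constant. By taking disjoint copies, we may assume it has $N_0\ge|\Psi|$ variables. Set $\lambda=\lceil\log N_0\rceil+C$. Apply Lemma D.3 twice, obtaining $\Psi_1$ and then $\Psi_2$.

A final local replacement produces linear equations. Represent each bit $z_u$ of $\Psi_2$ by two signs $\epsilon_u$ and $(-1)^{z_u}\epsilon_u$, where the $\epsilon_u$ are independent and uniform. Each constraint becomes a predicate on signs $x_1,\dots,x_k$ that is invariant under negating all of them. Let $\mathcal T$ be its set of solutions $\tau$ with $\tau_1=1$. Introduce a sign $y_\tau$ for each $\tau\in\mathcal T$, and impose over the integers
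$$\sum_{\tau\in\mathcal T}\tau_i\,(y_\tau+x_1)=2x_i\qquad(1\le i\le k).$$
The first equation says that exactly one $y_\tau$ equals $x_1$. The others then say that $x=x_1\tau$. So the equations are solvable exactly when the predicate holds, and they determine the $y_\tau$. They form the matrix $A$. Each step loses only a constant factor in the gap, which proves part 1.

For part 2, let $Z$ be the result of encoding a fixed solution of $\Psi_0$, and condition on the intermediate solution of $\Psi_2$. Each coordinate of $Z$ is an odd function of $O(1)$ signs $\epsilon_u$, and each sign affects $O(1)$ coordinates. Hence $u^\top Z$ is centered, and the squares of its bounded differences sum to $O(\|u\|^2)$. The bounded differences inequality gives $\mathbb Ee^{u^\top Z}\le e^{D\|u\|^2}$.

For part 3, follow $F$ backwards through the encodings. The set of variables needed from $\Psi_2$ is $(C\eta)^{1/C}$-sparse. For a small absolute constant $\eta$, the set needed from $\Psi_1$ is therefore $e^{-c\lambda}$-sparse. The set needed from $\Psi_0$ is then $(Ce^{-c\lambda})^{\lambda/C}$-sparse. For large formulas, it is nonempty with probability at most
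$$N_0\,e^{-c'\lambda^2}=|\Psi|^{-\omega(1)}.$$
When it is empty, the composed samplers produce $Z_F$ in polynomial time without any bit of the solution of $\Psi_0$. ∎
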